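\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\title{The Multi-Armed Bandit, with Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A multi-armed bandit with $W$ constraints can be solved by randomizing over $W+1$ priority rules, but these rules depend on the bounds in the constraints. This paper counts the priority rules that are needed as the bounds vary. For fixed $W$ and for $K\ge 2W$ bandits with $n$ states apiece, the worst case is $(K^22^n)^W$, up to a factor that is polynomial in $n$. The count is exponential even with two bandits and one constraint. The cause is that the Gittins index of a single state, as a function of one price, can have $2^{n-1}$ linear pieces, which is the most possible. The later sections show that it is NP-complete to decide whether any of the needed rules starts with a given bandit, and they bound the count, with a sharp exponent, when the rewards are randomly shifted.
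\end{abstract}

\section{Introduction}

In a \emph{multi-armed bandit}, a decision maker owns $K$ Markov chains (bandits) and advances exactly one of them per period, collecting a reward that depends on that chain's state. A \emph{priority rule} ranks the states of all the chains once and for all, and it always advances the chain whose current state ranks best. Gittins and Jones \cite{GJ,G} proved that expected discounted reward is maximized by ranking the states according to an \emph{index}, which is computed for each chain separately.

Suppose now that there are $W+1$ types of reward, that type $0$ is to be maximized, and that type $w$ must be at least $C_w$ for $w=1,\dots,W$. Denardo, Feinberg and Rothblum \cite{DFR} showed that an initial randomization over $W+1$ priority rules is optimal, and they found one by column generation. For one constraint, they showed that the two rankings can be taken to differ by a single interchange of neighbors. Related work includes the polyhedral theory of Bertsimas and Ni\~no-Mora \cite{BN}, the average-cost analysis of Bertsimas, Paschalidis and Tsitsiklis \cite{BPT}, and the polynomial-time algorithms of Aminian, Manshadi and Niazadeh \cite{AMN} for constrained Markovian search.

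The algorithms in these papers take the bounds $C_w$ as given. A decision maker who has yet to choose the bounds will want to see the whole trade-off. \emph{How many priority rules does that take?} Let $B$ denote the size of the smallest set of priority rules from which an optimal randomization can be drawn for every feasible choice of the bounds. With one constraint, $B$ is the number of corners of the trade-off curve. We know of no earlier study of this number.

There are reasons to expect $B$ to be small. The curve is traced by attaching a price to the type-1 reward and raising that price. If the indices were linear in the price, each pair of states would change places at most once. The indices are in fact convex, so each of them crosses a line at most twice, and a bandit with $n$ states that competes with a constant alternative has $B\le 2n+1$. The general picture is very different. The following hold for every discount factor.

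\begin{itemize}
\item The index of a state in an $n$-state bandit can have $2^{n-1}$ linear pieces, and no more (Section 3).
\item With one constraint and $K\ge2$ bandits of at most $n\ge3$ states, the largest value of $B$ lies between
\[
1+\binom K2(2^{n-2}-1)\qquad\text{and}\qquad 1+6\binom K2\, n\,2^n .
\]
For two bandits of sizes $n_2\ge3$ and $n_1\ge 2n_2$, it is $\Theta(n_12^{n_2})$. With $W$ constraints and $K\ge2W$, it is $(K^22^n)^W$ up to a factor $O(Wn)^{2W}$. The lower bounds use acyclic bandits (Sections 4--5).
\item With two bandits and one constraint, it is NP-complete to decide whether some corner of the curve is attained by a rule that starts with the first bandit (Section 6).
\item With one constraint, rewards in $[0,1]$ and $|N|$ states in all, let each bandit's rewards be shifted by independent random amounts whose densities are at most $\phi$. The expectation of $B$ is then $O(|N|^2\sqrt\phi\,)$, and the exponent of $\phi$ cannot be lowered (Section 7).
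\end{itemize}

Exponentially long parametric paths are known for linear programs (Murty \cite{M}) and for minimum cuts (Carstensen \cite{C}). Etessami et al.\ \cite{E} exhibited superpolynomial trade-off curves for general Markov decision problems. Closest in spirit is the result of Allman, Lo and McCormick \cite{ALM} that a monotone minimum cut problem, whose solutions are nested when it has one parameter, can have exponentially many solutions when it has two. These constructions do not supply bandits, whose only decision is whether to continue and whose states influence one another only with nonnegative weights.

The method used here removes that sign restriction. All states are given nearly the same transition probabilities. When each play is charged the index of one reference state, the common part cancels, and what remains can have any signs. Consequently, any recursion built from affine functions and positive parts (a ReLU network) can be written into a bandit, at one state per step. The recursions to which this is applied are iterated sawtooth maps, a familiar source of oscillation; see Telgarsky \cite{T}. The upper bound for several constraints rests on a theorem of Mont\'ufar, Ren and Zhang \cite{MRZ}.

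\section{The model}

Bandit $k$ has a finite set $N_k$ of states. These sets are disjoint, and $N$ is their union. A \emph{multi-state} lists one state of each bandit. Playing a bandit whose state is $i$ earns the type-$w$ reward $r_w(i)$ for $w=0,\dots,W$ and moves that bandit to state $j$ with probability $p(i,j)$. Rewards are discounted by a factor $c$ with $0<c<1$. (The more general model of \cite{DFR} is treated in Section 8.)

A starting multi-state is fixed. Each policy $\pi$ then has a vector $V^\pi=(V^\pi_0,\dots,V^\pi_W)$ of expected discounted rewards. The constrained problem is to maximize $V_0^\pi$ subject to $V_w^\pi\ge C_w$ for $w=1,\dots,W$.

\subsection{Prices and indices}

A vector $y=(y_1,\dots,y_W)$ of \emph{prices} combines the rewards into
\[
R_y(i)=r_0(i)+\sum_{w=1}^W y_w r_w(i).
\]
For $i\in N_k$ and $T\subseteq N_k$, the \emph{run} $(i,T)$ plays bandit $k$ once from state $i$ and then keeps playing it while its state is in $T$. Let $d_{iT}$ be the expected discounted number of plays in this run, so that $1\le d_{iT}\le 1/(1-c)$. Let $\mu_{iT}(j)$ be the fraction of $d_{iT}$ that is due to plays at state $j$. The \emph{index} of state $i$, expressed as a reward per period, is
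\begin{equation}\label{index}
I_i(y)=\max_{T\subseteq N_k}\ \mu_{iT}\cdot R_y .
\end{equation}
It is convex in $y$, and it lies between $R_y(i)$ and the largest reward in its bandit. Adding a constant to all of a bandit's rewards adds that constant to its indices.

The next two propositions record classical facts \cite{G,Wh}. We write $x^+=\max\{x,0\}$.

\begin{prop}\label{charge}
Fix $y$, a bandit with $n$ states, and a number $M$. The equations
\begin{equation}\label{stop}
u(i)=R_y(i)-M+c\sum_j p(i,j)\,u(j)^+
\end{equation}
have a unique solution, and the following hold.
\begin{itemize}
\item[(a)] $u(i)$ has the sign of $I_i(y)-M$, and $(1-c)|u(i)|\le |I_i(y)-M|\le |u(i)|$.
\item[(b)] The maximum in (\ref{index}) is attained by a set $T$ that contains $i$. Thus $I_i$ is the maximum of $2^{n-1}$ affine functions.
\item[(c)] Each $u(i)^+$ is convex in $(y,M)$, and $\sum_i u(i)^+$ is the maximum of $2^n$ affine functions of $(y,M)$.
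\end{itemize}
\end{prop}

\begin{proof}
The right side of (\ref{stop}) is a contraction. These are the optimality equations for playing at least once and then stopping at will, with a charge of $M$ per play. Hence
\[
u(i)=\max_T\ d_{iT}\,(\mu_{iT}\cdot R_y-M),
\]
and $T=\{j:u(j)\ge0\}$ attains this maximum for every $i$. The bounds on $d_{iT}$ give (a). Taking $M=I_i(y)$ gives (b). For (c), note that $\sum_iu(i)^+=\max_T\sum_{i\in T}d_{iT}(\mu_{iT}\cdot R_y-M)$.
\end{proof}

Define
\[
g(y)=\max_\pi\Big\{V_0^\pi+\sum_{w=1}^Wy_wV_w^\pi\Big\},
\]
and call a policy \emph{optimal at} $y$ if it attains this maximum.

\begin{prop}\label{gittins}
A policy is optimal at $y$ if and only if, with probability one, it always plays a bandit whose current state has the largest index.
\end{prop}

\begin{proof}
Sufficiency is the theorem of Gittins and Jones. For necessity, suppose that it is optimal at some multi-state to play bandit $k$ although another bandit has a larger index. Start at that multi-state, and pay a bonus $\theta>0$ for the first play of bandit $k$. The optimal value rises by $\theta$. The initial index of bandit $k$ rises by at most $\theta$, so for small $\theta$ an index policy starts elsewhere. The optimal value therefore rises by at most $c\theta$, a contradiction.
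\end{proof}

\subsection{Essential priority rules}

By Proposition \ref{gittins}, $g$ is the maximum of finitely many affine functions, one per priority rule. A \emph{piece} of such a function is a maximal convex set with nonempty interior on which it is affine. For $g$, only pieces that meet the open positive orthant are counted. On each of them, $g(y)=v_0+\sum_w y_wv_w$ for a unique vector $v$. These vectors, and the priority rules that attain them, are called \emph{essential}.

An affine function that is nonnegative on a piece and vanishes at an interior point is identically zero. This gives a fact that is used repeatedly:
\begin{equation}\label{persist}
\text{a policy that is optimal at an interior point of a piece is optimal on all of it.}
\end{equation}

\begin{prop}\label{count}
A set $\Pi$ of priority rules supplies an optimal randomization for every feasible $(C_1,\dots,C_W)$ if and only if it attains every essential vector. Thus $B$ equals the number of pieces of $g$.
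\end{prop}

\begin{proof}
Let $v$ be essential, let $y$ be positive and interior to its piece, and take $C_w=v_w$ for each $w\ge1$. The reward vector of an optimal randomization is at least $v$ in each coordinate. Every rule that it uses is therefore optimal at $y$, and has vector $v$ by (\ref{persist}).

Conversely, suppose that $\Pi$ attains every essential vector. For each positive $y$, some rule in $\Pi$ is optimal. By scaling and continuity, the same is true for every nonnegative weighting of the $W+1$ rewards. The separating hyperplane theorem then shows that each policy's vector is dominated by a convex combination of the vectors of $\Pi$.
\end{proof}

A sufficiently small change in the vectors of the priority rules cannot decrease $B$. To see this, choose one interior point of each piece. After the change, every rule that is optimal near that point has a vector that is close to the old essential vector.

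\section{Encoding a recursion in a bandit}

In this section $W=1$, so that $y$ is a number. Consider a system
\begin{equation}\label{system}
z_k=b_k(y)+\sum_{j=1}^m a_{kj}\,z_j^+ \qquad (k=1,\dots,m),
\end{equation}
in which each $b_k$ is affine. The coefficients can have either sign, but they are required to satisfy
\begin{equation}\label{small}
|a_{kj}|\le c\beta\quad\text{for some $\beta$ with } 0<\beta\le 1/(2m).
\end{equation}
The right side of (\ref{system}) is then a contraction, so there is a unique solution $z(y)$.

\subsection{The Encoder}

\noindent{\bf Encoder} (for a system (\ref{system}) that satisfies (\ref{small})).
\begin{enumerate}
\item Create the states $0,1,\dots,m$. Choose $r_0$ and $r_1$ so that $R_y(0)=0$ and $R_y(k)=b_k(y)$ for $k\ge1$.
\item For $j,k\ge1$, set $p(0,j)=\beta$ and $p(k,j)=\beta+a_{kj}/c$.
\item Send the remaining probability in each row to state $0$.
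\end{enumerate}
The numbers in Step 2 lie in $[0,2\beta]$, so Step 3 is possible.

\begin{prop}\label{encode}
The bandit built by the Encoder has
\[
I_0(y)=c\beta\sum_{j=1}^m z_j(y)^+ .
\]
For $k\ge1$, the difference $I_k(y)-I_0(y)$ has the sign of $z_k(y)$, and its absolute value is at least $(1-c)|z_k(y)|$. These statements remain true if Step 3 sends the remaining probability to a new absorbing state whose reward is nonpositive.
\end{prop}

\begin{proof}
Set $M=c\beta\sum_jz_j^+$, $u(0)=0$, and $u(k)=z_k$ for $k\ge1$. At state $0$, the right side of (\ref{stop}) equals $-M+M=0$. At state $k$, it equals
\[
b_k(y)-M+\sum_j(c\beta+a_{kj})z_j^+=b_k(y)+\sum_ja_{kj}z_j^+=z_k .
\]
Thus $u$ solves (\ref{stop}), and Proposition \ref{charge}(a) gives the result. An absorbing state with reward $R\le0$ has $u=R-M\le0$. Like state $0$, it contributes nothing to the sums.
\end{proof}

\subsection{Recursions}

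A \emph{recursion} is a triangular system
\begin{equation}\label{rec}
t_k=e_k(y)+\sum_{j<k}\alpha_{kj}\,t_j^+\qquad(k=1,\dots,m),
\end{equation}
with affine $e_k$ and with coefficients of any size. Terms in $t_j$ or in $|t_j|=2t_j^+-t_j$, for $j<k$, can be brought into this form by substitution. Given $\beta$, choose $0<\varepsilon\le1$ so that $\varepsilon|\alpha_{kj}|\le c\beta$ for all $j<k$. Then $z_k=\varepsilon^kt_k$ solves (\ref{system}) with
\begin{equation}\label{scale}
b_k=\varepsilon^ke_k,\qquad a_{kj}=\varepsilon^{k-j}\alpha_{kj}\ \ (j<k),\qquad a_{kj}=0\ \ (j\ge k),
\end{equation}
and (\ref{small}) holds. Every recursion can therefore be encoded, and $I_k-I_0$ has the sign of $t_k$. For rational data, the encoding takes polynomial time.

The \emph{folding recursion} is
\begin{equation}\label{fold}
t_1=2y-1,\qquad t_{k+1}=2|t_k|-1 .
\end{equation}
In the form (\ref{rec}), it has $\alpha_{kj}=4(-2)^{k-j-1}$ and $e_{k+1}=-2e_k-1$. By induction, $t_k$ maps each interval between consecutive multiples of $2^{1-k}$ in $[0,1]$ affinely onto $[-1,1]$. It thus has opposite signs on the two halves of that interval. Call the $2^m$ odd multiples of $2^{-m-1}$ in $[0,1]$ the \emph{test prices}. It follows that
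\begin{equation}\label{signs}
\begin{gathered}
\text{each sign pattern of $(t_1,\dots,t_m)$ occurs at exactly one test price,}\\
\text{and $|t_k|\ge2^{-m}$ at every test price.}
\end{gathered}
\end{equation}

\begin{prop}\label{pieces}
For each $n\ge2$ and each $c$, the largest possible number of pieces of the index of a state in an $n$-state bandit is exactly $2^{n-1}$.
\end{prop}

\begin{proof}
The upper bound is Proposition \ref{charge}(b). For the lower bound, encode (\ref{fold}) with $m=n-1$. Consider a run $(0,T)$ that attains $I_0(y)$ at a test price. With the charge $M=I_0(y)$, this run earns $u(0)=0$, so it is optimal for the stopping problem (\ref{stop}). Since $p(0,k)>0$, it must continue at state $k$ if $u(k)=z_k>0$ and stop there if $z_k<0$. By (\ref{signs}), no run attains the index at two test prices. The $2^{n-1}$ test prices therefore lie in different pieces.
\end{proof}

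\subsection{Illustration}

Take $m=2$, $c=1/2$ and $\beta=1/4$, and scale (\ref{fold}) by $z_1=32t_1$ and $z_2=t_2$. Then $z_2=1-4y+z_1^+/8$. The rewards at states $0,1,2$ are $0$, $64y-32$ and $1-4y$. Rows $0$ and $1$ of the transition matrix equal $(\frac12,\frac14,\frac14)$, and row $2$ equals $(\frac14,\frac12,\frac14)$. All four sets that contain state $0$ appear in Table 1.

\begin{center}
\begin{tabular}{lcccc}
\multicolumn{5}{c}{{\bf Table 1.} The index of state $0$.}\\[2pt]
price $y$ & $[0,\frac14]$ & $[\frac14,\frac12]$ & $[\frac12,\frac34]$ & $[\frac34,\infty)$\\[2pt]
\hline
best set $T$ & $\{0,2\}$ & $\{0\}$ & $\{0,1\}$ & $\{0,1,2\}$\\
$8I_0(y)$ & $1-4y$ & $0$ & $64y-32$ & $68y-35$
\end{tabular}
\end{center}

\subsection{Removing the cycles}

Call a bandit \emph{acyclic} if it has one absorbing state, which is said to be \emph{dead}, and if none of its other (\emph{live}) states can be visited twice.

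\begin{prop}\label{acyclic}
For each $m\ge1$ there is an acyclic bandit with live states $0,\dots,m$ that has the following properties.
\begin{itemize}
\item[(a)] State $0$ moves to each other state with positive probability.
\item[(b)] For $0\le y\le1$, the indices of the live states lie in $[-1,1]$. They do not depend on the dead state's reward, which can be any constant below $-1$.
\item[(c)] At each test price, $I_k-I_0$ has the sign of $t_k$ in (\ref{fold}), for $k=1,\dots,m$.
\end{itemize}
\end{prop}

\begin{proof}
Apply (\ref{scale}) to the folding recursion, with $\varepsilon$ small enough that also $|b_k|\le1$ on $[0,1]$. Then change $a_{kj}$ to $-c\beta$ for $j\ge k$. Condition (\ref{small}) still holds. Apply the Encoder, sending the remaining probability to a dead state. Now $p(k,j)=0$ for $j\ge k\ge1$, and no state moves to $0$. The bandit is thus acyclic, and (a) holds.

The live rewards lie in $[-1,1]$, and so do the live indices. For charges $M\ge-1$, the dead state contributes nothing to (\ref{stop}). This proves (b).

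For (c), set $\zeta_k=z_k/\varepsilon^k$. These numbers satisfy the recursion (\ref{rec}), except that its $k$th equation has the extra term $-c\beta\sum_{j\ge k}\varepsilon^{j-k}\zeta_j^+$. In the maximum norm, that term is at most $m\beta\|\zeta\|$ in absolute value. Forward substitution gives a constant $\Lambda$, depending only on $m$, such that for $0\le y\le 1$,
\[
\|\zeta-t\|\le\Lambda\beta\|\zeta\|\le\Lambda\beta\,(1+\|\zeta-t\|).
\]
For small $\beta$ this forces $\|\zeta-t\|<2^{-m}$. Now (c) follows from (\ref{signs}) and Proposition \ref{encode}.
\end{proof}

\section{Lower bounds}

A change in the order of two indices need not change the rewards that an optimal policy earns. The next result gives a condition under which it does. For $W=1$, a \emph{breakpoint} is a positive price that is not interior to a piece of $g$. The number of breakpoints is $B-1$.

\begin{prop}\label{tie}
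Let $W=1$. Suppose that a policy that is optimal at $y^*>0$ reaches, with positive probability, a multi-state in which states $i$ and $j$ tie for the largest index. If $I_i\ne I_j$ at prices arbitrarily near $y^*$, then $y^*$ is a breakpoint.
\end{prop}

\begin{proof}
By Proposition \ref{gittins}, two policies that reach this multi-state are optimal at $y^*$, one playing $i$ there and the other playing $j$. If $y^*$ were interior to a piece, both would be optimal near $y^*$, by (\ref{persist}). Proposition \ref{gittins} would then give $I_i=I_j$ near $y^*$.
\end{proof}

In the rest of this section, $m=n-2$, and $I_0,\dots,I_m$ are the indices of the bandit in Proposition \ref{acyclic}. Let $\Delta>0$ be the smallest value of $|I_j-I_0|$ over all $j\ge1$ and all test prices.

\subsection{Bandits of equal size}

\begin{prop}\label{lower}
Let $n\ge3$, $K\ge2W$ and $\kappa=\lfloor K/W\rfloor$. For each $c$, there are $K$ acyclic bandits with at most $n$ states apiece for which
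\[
B\ \ge\ \Big[1+\binom\kappa2(2^{n-2}-1)\Big]^W .
\]
\end{prop}

\begin{proof}
Set $\delta_k=\eta2^k$ for $k=1,\dots,\kappa$, where $\eta>0$ is so small that $\delta_\kappa<\min\{1,\Delta\}$. The differences $\delta_k-\delta_l$ with $k>l$ are distinct.

Form $W$ groups, each consisting of $\kappa$ copies of the bandit in Proposition \ref{acyclic}, all started at state $0$. Any bandits left over consist of a dead state. All dead states earn nothing. In group $w$, the type-$w$ reward takes the role of the type-1 reward, and the other constrained rewards are zero. In copy $k$ of group $w$, add $3w+\delta_k$ to the type-0 reward of each live state. By Proposition \ref{acyclic}(b), for $y\in(0,1)^W$ the live state $j$ of that copy has index
\begin{equation}\label{shifted}
I_j(y_w)+3w+\delta_k\ \in\ [3w-1,\,3w+2).
\end{equation}

Consider group $w$ alone, and denote its optimal value by $g_w(y_w)$. Fix two consecutive test prices. By (\ref{signs}) and Proposition \ref{acyclic}(c), there is a state $j$ for which $I_0-I_j$ is at least $\Delta$ at one of them and at most $-\Delta$ at the other. For each pair $k>l$, let $y_{kl}$ be the smallest price between them at which $I_0-I_j=\delta_k-\delta_l$. These $\binom\kappa2$ prices are distinct.

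At the price $y_{kl}$, state $j$ of copy $k$ has the same index as state $0$ of copy $l$. With positive probability, an index policy begins by playing the copies $\kappa,\kappa-1,\dots,l+1$ once each, with copy $k$ moving to state $j$ and the others dying. Copies $k$ and $l$ then tie for the largest index. They do not tie at slightly smaller prices. By Proposition \ref{tie}, $y_{kl}$ is a breakpoint of $g_w$. There are $2^m-1$ pairs of consecutive test prices, so $g_w$ has at least $1+\binom\kappa2(2^m-1)$ pieces in $(0,1)$.

Now consider all the groups together. By (\ref{shifted}), an index policy plays group $W$ until all its bandits are dead, then group $W-1$, and so on. The number $\tau$ of plays spent on a group is the sum of its bandits' absorption times, whatever the order of play. With $\gamma=E[c^\tau]>0$, independence of the groups gives
\[
g(y)=\sum_{w=1}^W\gamma^{\,W-w}g_w(y_w)\qquad\text{for } y\in(0,1)^W .
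\]
The numbers of pieces of the summands therefore multiply.
\end{proof}

With $K=2$ and $W=1$, this example has only $n^2$ multi-states, and any two rankings are joined by $O(n^2)$ interchanges of neighbors. Yet a sequence of such interchanges that traces its trade-off curve must have at least $2^{n-2}-1$ steps.

\subsection{Bandits of unequal size}

\begin{prop}\label{unequal}
Let $W=1$, $n\ge3$ and $D\ge1$. For each $c$, there are two acyclic bandits, with $n+D$ and $n$ states, for which $B\ge1+D(2^{n-2}-1)$.
\end{prop}

\begin{proof}
Bandit 2 is the bandit in Proposition \ref{acyclic}, started at state $0$. To form bandit 1, take a copy of it and replace state $0$ by $D$ states that have the same transitions and have the rewards $-\eta,\dots,-D\eta$, where $0<D\eta<\Delta$. By (\ref{index}), their indices satisfy
\[
I_0>J_1>\dots>J_D>I_0-\Delta .
\]
Add a starting state that has reward $2$ and moves to each of these $D$ states with probability $1/D$.

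Fix two consecutive test prices and a state $j$ for which $I_j-I_0$ changes sign between them. For each $h$, take the smallest price between them at which $I_j=J_h$. These $D$ prices are distinct. At the $h$th of them, an index policy plays bandit 1 and then bandit 2. With positive probability, it then faces a tie between the indices $J_h$ and $I_j$. By Proposition \ref{tie}, each of these prices is a breakpoint.
\end{proof}

\section{Upper bounds}

\subsection{One constraint}

The next result shows that the exponent is governed by the second largest bandit. With Proposition \ref{unequal}, it determines the worst case up to a constant factor for two bandits with $n_2\ge3$ and $n_1\ge2n_2$.

\begin{prop}\label{upper1}
Let $W=1$, and let the bandits have sizes $n_1\ge n_2\ge\dots\ge n_K$. Then
\[
B\le1+6\sum_{k<l}n_k\,2^{n_l}.
\]
\end{prop}

\begin{proof}
Only runs $(i,T)$ with $i\in T$ need be considered. For such a run, the vector $\mu=\mu_{iT}$ determines $i$. Indeed, $i$ is the only state $j$ in the support of $\mu$ at which $\mu(j)-c\sum_h\mu(h)p(h,j)$ is nonzero. A small perturbation of the rewards does not decrease $B$, so we may assume that distinct vectors $\mu$ give distinct lines $y\mapsto\mu\cdot R_y$. The pieces of all the indices then lie on distinct lines.

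Fix bandit $l$, and let $\Phi(y,M)=\sum_{j\in N_l}u(j)^+$. By Proposition \ref{charge}(c), the pieces of $\Phi$ divide the plane into at most $2^{n_l}$ convex regions. Two regions share at most one edge, and their adjacency graph is planar. Hence there are at most $3\cdot2^{n_l}$ edges.

By Proposition \ref{charge}(a), $u(j)^+$ vanishes for $M\ge I_j(y)$ and is at least $I_j(y)-M$ otherwise. So $u(j)^+$ is not differentiable at any point of the graph of $I_j$. Neither is $\Phi$, because its summands are convex. Each piece of that graph therefore shares a segment with an edge. Distinct pieces use distinct edges, so the indices of bandit $l$ have at most $3\cdot2^{n_l}$ pieces in total.

For $i\in N_k$ with $k\ne l$, the convex function $I_i$ has no piece on the line of any of these pieces, so it meets each of them at most twice. Hence there are at most $6n_k2^{n_l}$ prices at which a state of bandit $k$ ties with a state of bandit $l$. On an interval that is free of ties between different bandits, one priority rule is optimal throughout.
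\end{proof}

\subsection{Several constraints}

The following theorem is due to Mont\'ufar, Ren and Zhang \cite{MRZ}, who build on Weibel's work \cite{We} on Minkowski sums: \emph{if each of $P$ functions on $\mathbb R^W$ is the maximum of at most $L$ affine functions, then their sum has at most $\sum_{h=0}^W\binom Ph(L-1)^h$ pieces.}

\begin{prop}\label{upperW}
With $W$ constraints and $K\ge2$ bandits of at most $n$ states, $B\le(K^2n^22^{n-1})^W$.
\end{prop}

\begin{proof}
For each of the $P\le K^2n^2/2$ pairs $\{i,j\}$ of states in different bandits, set $f_{ij}=\max\{I_i,I_j\}$. By Proposition \ref{charge}(b), this is the maximum of at most $2^n$ affine functions. By the theorem just quoted, the sum of the $f_{ij}$ has at most $[1+P(2^n-1)]^W\le(P2^n)^W$ pieces. It suffices to show that $g$ is affine on each such piece $\Omega$.

Each $f_{ij}$ is affine on $\Omega$, because these functions are convex and their sum is affine there. Let $y^*$ be interior to $\Omega$, and suppose that $I_i(y^*)\ge I_j(y^*)$. On $\Omega$, the function $I_i-f_{ij}$ is convex and nonpositive, and it vanishes at the interior point $y^*$. It therefore vanishes on $\Omega$, so that $I_i\ge I_j$ there. Thus a priority rule that ranks the states by their indices at $y^*$ is optimal throughout $\Omega$.
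\end{proof}

Two gaps remain. For bandits of equal size, the upper and lower bounds differ by a factor that is polynomial in $n$ for fixed $W$, and of order $n$ for $W=1$. Also, the growth rate for $K<2W$ is not determined here.

\section{Choosing the first bandit}

Even when the trade-off curve is too long to list, one might hope to learn whether the opening move depends on the bound $C_1$. In this section, $c$ is any fixed rational discount factor. The reduction combines the Encoder with a standard way of writing clauses in terms of positive parts; compare Katz et al.\ \cite{Ka}.

\begin{prop}\label{np}
For two bandits with rational data and one constraint, it is NP-complete to decide whether some essential priority rule starts by playing bandit 1.
\end{prop}

\begin{proof}
A certificate consists of the rule and two distinct positive prices at which it is optimal. Breakpoints are ratios of differences of the numbers $V_w^\pi$, so these prices can be chosen to have polynomial length. Optimality can be checked by linear programming over the $|N_1||N_2|$ multi-states.

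For hardness, take a formula in conjunctive normal form with $m$ variables. Set $\theta=2^{-m}$, and let $t_1,\dots,t_m$ be given by (\ref{fold}). Assign the value $t_k^+$ to the $k$th variable and the value $t_k^+-t_k$ to its negation. Extend the recursion by one step for each clause $h$, and by one final step:
\[
s_h=\theta-(\text{sum of the values of the literals in clause } h),\qquad
t_*=\frac\theta2-\sum_hs_h^+ .
\]
Encode this recursion. Let bandits 1 and 2 be copies of the result, started at states $*$ and $0$, respectively. By Proposition \ref{encode}, the difference of their initial indices has the sign of $t_*(y)$.

Suppose that the formula is satisfiable. By (\ref{signs}), there is a test price at which every clause has a literal of value at least $\theta$. There $t_*=\theta/2$. So $t_*>0$ on an interval, and an essential rule that is optimal on part of that interval starts with bandit 1.

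Suppose that the formula is not satisfiable. For any $y$, declare the $k$th variable true if $t_k>0$. Some clause is false, and all its literals have value $0$. Hence $t_*\le-\theta/2$ for every $y$, and every essential rule starts with bandit 2.
\end{proof}

The Encoder also has a consequence for the unconstrained problem. Papadimitriou and Tsitsiklis \cite{PT} proved that general Markov decision problems are P-complete. The same is true of the indices of a single bandit.

\begin{prop}
Given a bandit with one type of reward and two of its states, deciding whether the first has a larger index than the second is P-complete under logarithmic-space reductions.
\end{prop}

\begin{proof}
Indices are computable in polynomial time. For hardness, take a circuit of NOR gates, numbered in topological order; evaluating such circuits is P-complete. If $k$ is an input, let $t_k$ be its bit. If gate $k$ reads $i$ and $j$, let $t_k=1-t_i^+-t_j^+$. Then $t_k^+$ is the value of gate $k$. In the encoded bandit, the output gate's state has a larger index than state $0$ if and only if the output is $1$. When $\beta$ and $\varepsilon$ are powers of $1/2$, the data can be written in logarithmic space.
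\end{proof}

\section{Perturbed rewards}

The examples of Section 4 rely on very small differences between indices. This section measures that reliance, in the manner of smoothed analysis \cite{BV,ST}. Let $W=1$. For each bandit $k$ and each type $w\in\{0,1\}$, a random number $\xi_{kw}$ is added to all the type-$w$ rewards of bandit $k$. The instance is said to be \emph{$\phi$-perturbed} if these $2K$ numbers are independent, if each has a density bounded by $\phi$, and if the resulting rewards always lie in $[0,1]$. The transition probabilities are not perturbed.

\begin{prop}\label{smooth}
A $\phi$-perturbed instance has $E[B]\le1+|N|^2\sqrt{2\phi}$, whatever the discount factor.
\end{prop}

\begin{proof}
Fix $i\in N_k$ and $j\in N_l$ with $k\ne l$. Condition on all the shifts except $\xi=\xi_{l0}$, and let $\psi\le\phi$ and $\Psi$ be the density and the distribution function of $\xi$. The function $f=I_i-I_j+\xi$ does not depend on $\xi$, and the two states tie at $y$ if and only if $f(y)=\xi$. The slope of an index is nondecreasing and lies in $[0,1]$. So $|f'|\le1$, and $f'$ has total variation at most $2$.

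Summing over the intervals on which $f$ is affine shows that the expected number of ties in $(0,1)$ equals $\int_0^1|f'|\,\psi(f)\,dy$. Integration by parts gives
\[
\int_0^1(f')^2\psi(f)\,dy=\int_0^1f'\ d\big[\Psi(f)-\tfrac12\big]\le\tfrac12(1+1+2)=2 .
\]
Also, $\int_0^1\psi(f)\,dy\le\phi$. By the Cauchy--Schwarz inequality, the expected number of ties in $(0,1)$ is at most $\sqrt{2\phi}$.

For $y>1$, dividing $R_y$ by $y$ interchanges the two types of reward, so the same bound holds on $(1,\infty)$. A tie at $y=1$ has probability zero. There are fewer than $|N|^2/2$ pairs of states, and each breakpoint is a tie between states of different bandits.
\end{proof}

\begin{prop}
Fix $c$. If a bound $E[B]=O(|N|^a\phi^b)$ with $a,b\ge0$ holds for all $\phi$-perturbed instances with two bandits, then $b\ge1/2$.
\end{prop}

\begin{proof}
Fix positive integers $L$ and $h$. For $0\le x\le1$, let $S(x)$ be the distance from $hx$ to the nearest even integer, so that
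\[
S(x)=hx^++2h\sum_{j=1}^{h-1}(-1)^j(x-j/h)^+ .
\]
Set $x_1=y$ and $x_{l+1}=S(x_l)$. For $0\le y\le 1$, the number $x_{L+1}$ is the distance from $h^Ly$ to the nearest even integer. It alternates between $0$ and $1$ at the multiples of $h^{-L}$.

Take $m=Lh+1$, $\beta=1/(2m)$ and $\varepsilon=c\beta/(2h)$. The $m$ quantities
\[
z_{lj}=\varepsilon^l(x_l-j/h)\quad(1\le l\le L,\ 0\le j<h),\qquad z_*=\varepsilon^{L+1}(x_{L+1}-\tfrac12)
\]
satisfy a system (\ref{system}) whose coefficients are at most $2h\varepsilon=c\beta$ in absolute value. Encode this system, and start two copies at states $*$ and $0$. Every reward has absolute value at most $\varepsilon\le1/8$. Add $1/4$ to all rewards, and then add shifts that are uniform on $[0,1/\phi]$, where $1/\phi=(1-c)\varepsilon^{L+1}/5$. The result is $\phi$-perturbed.

Before the shifts, Proposition \ref{encode} shows that the difference of the two initial indices alternates in sign at the multiples of $h^{-L}$ in $[0,1]$, with absolute value at least $(1-c)\varepsilon^{L+1}/2$. The shifts change this difference by at most $2/\phi$, which is smaller. The optimal first move therefore alternates between neighborhoods of these prices, and (\ref{persist}) gives $B\ge h^L$ for every value of the shifts.

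With $L$ fixed and $h\to\infty$, we have $|N|=O(h)$ and $\phi=O(h^{2L+2})$. The assumed bound thus requires $L\le a+b(2L+2)$. Since $L$ is arbitrary, $b\ge1/2$.
\end{proof}

\section{Relaxing the discounting}

The constrained model of \cite{DFR} replaces the numbers $c\,p(i,j)$ by transition rates $q(i,j)$ that form a substochastic and transient matrix; this is their Hypothesis RN. It includes the discounted model, so the lower bounds and the hardness results apply to it.

The upper bounds of Section 5 apply as well. Suppose first that every row sum $a(i)=\sum_jq(i,j)$ is below $1$. Choose $c<1$ above all of these sums, and multiply row $i$ of the tableau $[(I-q),r_0,\dots,r_W]$ by $(1-c)/(1-a(i))$. The new rates are nonnegative, and each row sums to $c$, so they describe a discounted model. The equations that evaluate a priority rule have only been rescaled. Hence every $V^\pi$ is unchanged, and so is $B$.

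In the general case, first multiply all the rates by a number slightly below $1$. By transience, the vectors $V^\pi$ change continuously. As noted in Section 2, a small enough change cannot decrease $B$. Propositions \ref{upper1} and \ref{upperW} therefore hold under Hypothesis RN.

\end{document}
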